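# Memory-Limited Estimation of Rényi Entropy and Frequency Moments with Optimal Dependence on Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The moment $F_\alpha(p)=\sum_x p_x^\alpha$ of a distribution on $k$ symbols determines its Rényi entropy. At constant accuracy, the tradeoff between the samples $n$ and the memory needed to estimate it in one pass is understood. For $\alpha>2$, its dependence on the relative error $\epsilon$ has remained open. We show that for every integer $\alpha\ge2$ the optimal memory is $\widetilde\Theta\big(1+k^{2-2/\alpha}/(n\epsilon^{4/\alpha})\big)$ bits, whenever $n$ exceeds the unconstrained sample complexity by a fixed power of $1/\epsilon$. Lower bounds from the needle problem reach only $\epsilon^{-2/\alpha}$. Our proof hides $\epsilon^{-2}$ needles in one i.i.d. stream and simulates the algorithm by a process that keeps two parts of the input conditionally independent. It applies to all real $\alpha\ge2$. It also shows that the $\widetilde O(k^{1-2/\alpha}/\epsilon^{4/\alpha})$ space bound of Woodruff and Zhou for random-order streams is optimal up to logarithmic factors, for $\epsilon\ge k^{-c}$ with $c=c(\alpha)>0$.

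## 1 Introduction

Rényi entropy is a basic measure of diversity, and estimating it from samples is a standard problem in distribution learning. For a distribution $p$ on $[k]$ and an order $\alpha>1$, it is given by

$$H_\alpha(p)=\frac{\log F_\alpha(p)}{1-\alpha},\qquad F_\alpha(p)=\sum_{x=1}^k p_x^\alpha .$$

An additive error of order $\epsilon$ in $H_\alpha$ corresponds to a relative error $\epsilon$ in $F_\alpha$. For integer $\alpha$, the sample complexity is $\Theta(k^{1-1/\alpha}/\epsilon^2)$ when memory is free (Acharya et al., 2017). Crouch et al. (2016) asked how much memory can be saved by drawing more samples. For constant $\epsilon$, the answer is governed by the cost of detecting one frequent symbol, called a *needle*, in a uniform background.

The dependence on $\epsilon$ poses two difficulties. First, a single needle that changes $F_\alpha$ by a factor $1+\epsilon$ can only certify a cost of $\epsilon^{-2/\alpha}$. A stronger bound must show that many needles are hard to *count*, although the algorithm can afford to find a large number of them. Second, the usual tool for such a statement is a Gap-Hamming reduction in which one player writes the first part of the stream and another writes the rest. In an i.i.d. stream, every segment depends on both inputs.

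We overcome both difficulties. Write

$$m_\star=\frac{k^{2-2/\alpha}}{n\,\epsilon^{4/\alpha}} .$$

Our contributions are as follows.

- We give an estimator with $O((1+m_\star)\log(k/\epsilon))$ bits for every integer $\alpha\ge2$ (Theorem 1).
- We prove a Gap-Hamming bound for needles in an i.i.d. stream (Theorem 2). It implies that $\Omega(m_\star/\log k)-\log k$ bits are necessary for every real $\alpha\ge2$, once $n\ge k^{1-1/\alpha}\,\mathrm{poly}(1/\epsilon)$ (Theorem 3).
- We deduce that $4/\alpha$ is the optimal exponent of $1/\epsilon$ for frequency moments of order $\alpha>2$ in random-order streams (Theorem 4).

## 2 Related Work

**Entropy Estimation.** Without a memory constraint, Acharya et al. (2017) treat integer Rényi orders and Wang (2026) settles noninteger orders. Shannon entropy under memory constraints was studied by Acharya et al. (2019) and Aliakbarpour et al. (2022), and its tradeoff is determined in the recent preprint arXiv:2612.32352. Orders $\alpha>2$ behave differently, because a few symbols of negligible total mass can dominate $F_\alpha$.

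**Stochastic Streams and the Needle Problem.** Andoni et al. (2008) and Crouch et al. (2016) gave lower bounds for detecting a needle of mass $q$. Lovett and Zhang (2023) proved that about $1/(nq^2)$ bits are needed, up to a logarithm, and Braverman et al. (2024) removed the logarithm. Both results allow multiple passes. Taking $q^\alpha=\epsilon k^{1-\alpha}$ gives at best $k^{2-2/\alpha}/(n\epsilon^{2/\alpha})$. Lower bounds for uniformity testing (Diakonikolas et al., 2019; Li and Lyu, 2025) also apply to moments. The strongest is about $k/(n\epsilon^2)$ in a restricted range. This matches $m_\star$ for $\alpha=2$ but is smaller by a factor $(k\epsilon^2)^{1-2/\alpha}$ for $\alpha>2$. We use the idea of Lovett and Zhang of isolating the occurrences of a needle in random intervals.

**Frequency Moments.** Woodruff and Zhang (2012) proved a lower bound of $\widetilde\Omega(k^{1-2/\alpha}/\epsilon^{4/\alpha})$ for *adversarially ordered* streams. The idea of encoding Gap-Hamming in $\epsilon^{-2}$ heavy items comes from their work. Woodruff and Zhou (2021) achieved $\widetilde O(k^{1-2/\alpha}/\epsilon^{4/\alpha})$ bits in one pass over a random-order stream. To our knowledge, no matching random-order lower bound was known.

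**Gap-Hamming and Simulation.** Chakrabarti and Regev (2012) determined the communication complexity of Gap-Hamming. Our Lemma 2 is a local version of the correlation bound of Hadar et al. (2019), for which we give a direct proof. Revealing the coordinates that an algorithm examines too closely is familiar from lifting theorems (Göös et al., 2017).

## 3 Preliminaries

An *$m$-bit machine* reads symbols once and has at most $2^m$ states. Its transitions may be randomized and may depend on time. Only the state kept between samples counts as memory. An *$\epsilon$-estimator* is a machine that, for every $p$, outputs a value in $(1\pm\epsilon)F_\alpha(p)$ with probability at least $2/3$ after $n$ i.i.d. samples.

Constants, including those hidden by $\lesssim$, depend only on $\alpha$. Those in Lemma 3 and Theorem 2 are absolute. Let $(N)_\alpha=N(N-1)\cdots(N-\alpha+1)$ and $t^-=\max(-t,0)$. Recall that $F_\alpha(p)\ge k^{1-\alpha}$.

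For a signed measure $D$ and positive measures $P,P'$, define

$$\phi(t)=\frac{t^2}{1+|t|},\qquad \Psi(D\mid P)=\sum_sP(s)\,\phi\Big(\frac{D(s)}{P(s)}\Big),\qquad \mathsf H^2(P,P')=\sum_s\big(\sqrt{P(s)}-\sqrt{P'(s)}\big)^2 .$$

The function $\phi$ is even and convex. For every $\lambda\ge1$,

$$\phi\Big(\sum_{i=1}^Nt_i\Big)\le N\sum_{i=1}^N\phi(t_i),\qquad |t|\le2\lambda\phi(t)+\frac1\lambda,\qquad \phi(st)\le2\phi(s)|t|+2|s|\phi(t).\tag{1}$$

Also $\Psi(D\mid P)\le\|D\|_1$ and $\mathsf H^2(P,P')\le2\Psi(P'-P\mid P)$. Finally,

$$\Psi(D\mid P')\lesssim\lambda\,\Psi(D\mid P)+\mathsf H^2(P,P')/\lambda.\tag{2}$$

To see (2), compare the summands directly where $P\le4P'$. Elsewhere, use the second inequality in (1) and $P\le4(\sqrt P-\sqrt{P'})^2$.

## 4 Estimating Moments with Small Memory

We first show how to read a histogram without storing it, by a scan in the style of Munro and Paterson (1980). The routine $\mathrm{Sweep}(t)$ has $\ell$ counters and a pointer that starts at $0$. In each round it draws $\mathrm{Poi}(t)$ fresh samples. It keeps the $\ell$ smallest distinct symbols above the pointer and reports them with their counts. If there are fewer than $\ell$, it stops. Otherwise it moves the pointer to the largest reported symbol. Unreported symbols have count $0$.

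**Lemma 1.** *The counts $N_x$ produced by $\mathrm{Sweep}(t)$ are independent with $N_x\sim\mathrm{Poi}(tp_x)$. The expected number of samples is at most $t(1+t/\ell)$.*

Since the cost is quadratic in $t$, we use the small value $t\asymp(\epsilon^2F_\alpha)^{-1/\alpha}$. At this value, the collision estimator is too noisy on frequent symbols, so we measure those again.

> **Algorithm 1: Sweep Inference of Moments (SWIM)**
>
> 1. Run $\mathrm{Sweep}(t_0)$ with $t_0=C_0k^{1-1/\alpha}$ and compute $\widetilde F=t_0^{-\alpha}\sum_x(N_x)_\alpha$. Stop if $\widetilde F=0$.
> 2. Run $\mathrm{Sweep}(t)$ with $t=C_0(\epsilon^2\widetilde F)^{-1/\alpha}$.
> 3. Whenever it reports a symbol $x$ with $N_x\ge\alpha$, set $\rho=N_x^{\alpha-1}$. Count the occurrences $N_x'$ of $x$ in $\mathrm{Poi}(\rho t)$ fresh samples, and let
> $$Y_x=(N_x)_\alpha\,\mathbb I(N_x<2\alpha)+\rho^{-\alpha}(N'_x)_\alpha .$$
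> 4. Output $t^{-\alpha}\sum_xY_x$, where $Y_x=0$ for all other symbols.

**Theorem 1.** *Let $\alpha\ge2$ be an integer, $0<\epsilon\le1/2$, and $n\ge Ck^{1-1/\alpha}\epsilon^{-2-2/\alpha}$. For suitable constants $C_0$ and $C$, SWIM with $\ell=\lceil Cm_\star\rceil$, stopped after $n$ samples, is an $\epsilon$-estimator with $O((1+m_\star)\log(k/\epsilon))$ bits.*

**Remark:** The first term of $Y_x$ compensates exactly for the event that $x$ is not measured again. The proof is in Appendix A.

## 5 A Matching Lower Bound

Let $x_1,\dots,x_J\in[k]$ and $a,b\in\{0,1\}^J$ be independent and uniform. Put $w_j=(a_j+b_j)/2$. For $V\subseteq[J]$ and $q\le1/J$, define

$$p_V=\Big(1-q\sum_{j\in V}w_j\Big)\mathrm{Unif}[k]+q\sum_{j\in V}w_j\delta_{x_j}.\tag{3}$$

The stream is drawn from $p_{[J]}$. Because $w\mapsto w^\alpha$ is nonlinear, the moment of this distribution depends on

$$S=\sum_{j=1}^J(2a_j-1)(2b_j-1).$$

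The next lemma gives a condition under which $S$ is hard to predict.

**Lemma 2.** *If $a$ and $b$ are conditionally independent given $Z$, then $\mathbb E\big(\mathbb E[S\mid Z]\big)^2\le2I(a;Z)+2I(b;Z)$, with information in nats.*

The state of a machine does not make $a$ and $b$ conditionally independent. We obtain this property by showing that, within a block of about $1/q$ samples, needles act almost additively.

Consider a machine with a fixed initial state that runs for $T\ge8$ steps, where $T$ is a power of two. Suppose all its transition probabilities are at least $e^{-\mu}$, with $\mu\ge1$. Let $q_1,q_2\le1/(50T)$, and let $P_{xy}$ be the law of its final state on i.i.d. samples from

$$(1-q_1-q_2)\mathrm{Unif}[k]+q_1\delta_x+q_2\delta_y.$$

Define $P_x,P_y,P_{x/2},P_0$ by replacing $(q_1,q_2)$ with $(q_1,0)$, $(0,q_2)$, $(q_1/2,0)$ and $(0,0)$, respectively.

**Lemma 3.** *Let $\gamma=\mu\ln T/T$, and let $x,y$ be independent and uniform. Then*

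(a) $\mathbb E\,\Psi(P_x-P_0\mid P_0)\lesssim\gamma$;

(b) $\mathbb E\,\|P_x-2P_{x/2}+P_0\|_1\lesssim\gamma$;

(c) $\mathbb E\big[(P_x(s)/P_0(s)-1)^-\big]^2\lesssim\gamma$ *for every state $s$*;

(d) $\mathbb E\,\Psi(P_{xy}-P_x-P_y+P_0\mid P_0)\lesssim\gamma^{5/4}$.

**Remark:** We apply the lemma to fewer than $1/\gamma$ blocks. By (d), interactions between different needles are negligible over the whole stream. The interaction between $a_j$ and $b_j$ is not negligible, but (b) bounds it in total variation. We can therefore simulate it by occasionally revealing $(a_j,b_j)$. What remains is the sum of a term depending on $a$ and a term depending on $b$, and (c) lets us keep both terms nonnegative.

**Theorem 2.** *Let $J\ge2$, $nq\ge J^{84}$, and $\eta:=(m+\ln n)\,nq^2\ln n\le1$. Let $M$ be the state of an $m$-bit machine after $n$ samples from $p_{[J]}$. Every function $f=f(M,x_1,\dots,x_J,|a|,|b|)$ with values in $[-1,1]$ satisfies*

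$$|\mathbb E[fS]|\lesssim\big(\eta^{1/12}+J^{-1/8}\big)\sqrt J .$$

Choosing $J\asymp\epsilon^{-2}$ and $Jq^\alpha=k^{1-\alpha}$ gives our main result.

**Theorem 3.** *Let $\alpha\ge2$ be real and $A=\max\{170,4\alpha+4\}$. If $\epsilon\le\epsilon_0(\alpha)$ and $n\ge k^{1-1/\alpha}\epsilon^{-A}$, then every $m$-bit $\epsilon$-estimator satisfies*

$$m+\log k\gtrsim\frac{k^{2-2/\alpha}}{n\,\epsilon^{4/\alpha}\log k}.$$

**Remark:** For integer $\alpha$, Theorems 1 and 3 match up to two logarithmic factors. The lower bound also holds for machines with a free shared random string, because Theorem 2 is preserved under averaging. We have not optimized $A$. The proofs are in Appendix B.

## 6 Random-Order Streams

In this model, a multiset with frequencies $N_1,\dots,N_k$ arrives in uniformly random order, and the target is $\sum_xN_x^\alpha$.

**Theorem 4.** *Let $\alpha>2$ be real and $k^{-1/(170\alpha)}\le\epsilon\le\epsilon_0(\alpha)$. Suppose an $m$-bit machine estimates $\sum_xN_x^\alpha$ to relative error $\epsilon$, with probability at least $2/3$, on every randomly ordered multiset of size $k$. Then*

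$$m+\log k\gtrsim\frac{k^{1-2/\alpha}}{\epsilon^{4/\alpha}\log k}.$$

**Remark:** In this range of $\epsilon$, the algorithm of Woodruff and Zhou (2021) is therefore optimal up to logarithmic factors.

## 7 Conclusion

We have shown that accuracy enters the memory–sample tradeoff for integer Rényi orders through the factor $\epsilon^{-4/\alpha}$, and that the same factor is necessary in random-order streams. Our results concern one pass and leave logarithmic gaps. They do not determine the tradeoff when $n$ is within a $\mathrm{poly}(1/\epsilon)$ factor of the unconstrained sample complexity.

## References

- Acharya, Bhadane, Indyk, Sun. Estimating entropy of distributions in constant space. NeurIPS, 2019.
- Acharya, Orlitsky, Suresh, Tyagi. Estimating Rényi entropy of discrete distributions. IEEE Trans. Inf. Theory, 2017.
- Aliakbarpour, McGregor, Nelson, Waingarten. Estimation of entropy in constant space with improved sample complexity. NeurIPS, 2022.
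- Andoni, McGregor, Onak, Panigrahy. Better bounds for frequency moments in random-order streams. arXiv, 2008.
- Arcones, Giné. Limit theorems for U-processes. Ann. Probab., 1993.
- Braverman, Garg, Li, Wang, Woodruff, Zhang. A new information complexity measure for multi-pass streaming with applications. STOC, 2024.
- Chakrabarti, Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput., 2012.
- Crouch, McGregor, Valiant, Woodruff. Stochastic streams: sample complexity vs. space complexity. ESA, 2016.
- Diakonikolas, Gouleakis, Kane, Rao. Communication and memory efficient testing of discrete distributions. COLT, 2019.
- Göös, Pitassi, Watson. Query-to-communication lifting for BPP. FOCS, 2017.
- Hadar, Liu, Polyanskiy, Shayevitz. Communication complexity of estimating correlations. STOC, 2019.
- Li, Lyu. Multi-pass streaming lower bounds for uniformity testing. arXiv:2511.03960, 2025.
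- Lovett, Zhang. Streaming lower bounds and asymmetric set-disjointness. FOCS, 2023.
- Munro, Paterson. Selection and sorting with limited storage. Theor. Comput. Sci., 1980.
- *Optimal sample complexity for streaming entropy estimation.* arXiv:2612.32352, 2026.
- Wang. Settling the sample complexity of Rényi entropy estimation. arXiv:2610.10389, 2026.
- Woodruff, Zhang. Tight bounds for distributed functional monitoring. STOC, 2012.
- Woodruff, Zhou. Separations for estimating large frequency moments on data streams. ICALP, 2021.

## A Analysis of SWIM

### A.1 Proof of Theorem 1

For $N\sim\mathrm{Poi}(\lambda)$, we have $\mathbb E(N)_\alpha=\lambda^\alpha$ and $\mathrm{Var}\,(N)_\alpha\lesssim\lambda^\alpha+\lambda^{2\alpha-1}$. Let $L=t_0^\alpha F_\alpha\ge C_0^\alpha$. By Lemma 1, the relative variance of $\widetilde F$ is $O(L^{-1}+L^{-1/\alpha})$. For large $C_0$, it is thus within a factor $2$ of $F_\alpha$ with probability at least $0.95$. Condition on such a value. Then

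$$\tfrac12C_0^\alpha\epsilon^{-2}\le t^\alpha F_\alpha\le2C_0^\alpha\epsilon^{-2},\qquad t\lesssim t_\star:=k^{1-1/\alpha}\epsilon^{-2/\alpha}.$$

Fix $x$, and write $\lambda=tp_x$ and $N=N_x$. Since $\mathbb E[(N)_\alpha\mathbb I(N<2\alpha)]=\lambda^\alpha\Pr(N<\alpha)$, we have $\mathbb EY_x=\lambda^\alpha$. Moreover,

$$\mathrm{Var}\,\mathbb E[Y_x\mid N]\lesssim\Pr(N\ge\alpha)+\lambda^{2\alpha}\Pr(N<\alpha)\lesssim\lambda^\alpha,$$

$$\mathbb E\,\mathrm{Var}(Y_x\mid N)\lesssim\lambda^\alpha+\lambda^{2\alpha-1}\,\mathbb E\big[N^{1-\alpha};\,N\ge1\big]\lesssim\lambda^\alpha .$$

The last step uses $\mathbb E\big[1/((N+1)\cdots(N+\alpha-1))\big]\le\lambda^{1-\alpha}$. The $Y_x$ are independent, so the output has relative variance $O(1/(t^\alpha F_\alpha))$. This is at most $\epsilon^2/80$ for large $C_0$. Hence the relative error is at most $\epsilon/2$ with probability at least $0.95$.

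Step 3 uses

$$t\sum_x\mathbb E[N_x^{\alpha-1};N_x\ge\alpha]\lesssim t\cdot t^\alpha F_\alpha\lesssim t_\star/\epsilon^2$$

samples in expectation, and the sweeps use $O(t_\star+t_\star^2/\ell)$. Since $m_\star=t_\star^2/n$, the expected total is at most $n/20$ for large $C$. By Markov's inequality, the cutoff is reached with probability at most $0.05$.

We may assume $n\le\mathrm{poly}(k/\epsilon)$, because surplus samples can be ignored. Round each $Y_x$ to a multiple of $1/k$. This changes their sum by at most $1\le\epsilon t^\alpha F_\alpha/2$. The state then consists of $O(\ell)$ numbers of $O(\log(k/\epsilon))$ bits each. ∎

### A.2 Proof of Lemma 1

A symbol among the $\ell$ smallest in a round is stored at its first occurrence and is never evicted, so its count is exact. Expose the counts in increasing order of symbols. The counts $N_1,\dots,N_{x-1}$ determine which round is responsible for $x$. The count of $x$ in that round is an unexposed independent $\mathrm{Poi}(tp_x)$ variable. This proves the first claim.

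There are at most $1+\sum_xN_x/\ell$ rounds, and whether a round starts depends only on earlier rounds. Wald's identity gives the second claim. ∎

## B Lower Bound Analysis

### B.1 The Simulation

Assume the hypotheses of Theorem 2. They imply $q\le J^{-84}$. Choose a power of two $T$ with $1/200<qT\le1/100$. Add idle steps so that the stream consists of $B=\lceil n/T\rceil\ge J^{84}$ blocks of length $T$.

After each step, let the machine jump to a uniformly random state with probability $n^{-2}$. This changes the law of $M$ by at most $2/n$ in total variation. All transition probabilities are now at least $e^{-\mu}$, where $\mu=m+2\ln n$. Thus

$$B\gamma\lesssim\eta\le1,\qquad\gamma\lesssim J^{-84}.\tag{4}$$

Given a block and its initial state, let $P_V$ be the law of its final state on samples from $p_V$. Lemma 3 applies with $P_V$ in the role of $P_0$. To see this, let the machine replace each input by $x_i$ with probability $qw_i$, for $i\in V$. An additional needle of mass $qw$ then corresponds to

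$$q_1=\frac{qw}{1-q\sum_{i\in V}w_i}\le\frac1{50T}.$$

The simulation maintains a state and a set $R$ of *revealed* indices, initially empty. Let $U=[J]\setminus R$. Revealing $j$ writes $(j,a_j,b_j)$ to the transcript.

**Decomposing one needle.** Put $P=P_R$. For a symbol $x$ and $w\in\{0,\frac12,1\}$, let $(1+\rho_w)P$ be the law obtained by adding to $p_R$ a needle of mass $qw$ at $x$. Then $\rho_0=0$ and $\mathbb E_P\rho_w=0$. Also $\rho_w\ge-1/50$, because the needle is absent from the block with probability at least $49/50$. Define the following functions of the final state:

$$v=\min\{1,\mathrm{median}(0,\rho_1,2\rho_{1/2})\},\qquad e_w=\rho_w-wv,\qquad \nu=\max_we_w^-,\qquad \chi=\max_w\rho_w^- .$$

A median of three numbers lies between any two of them. It follows that

$$v^-\le\chi,\qquad\nu\le\chi\le\tfrac1{50},\qquad v^2\le2\phi(\rho_1),\qquad|e_w|\le|\rho_1-2\rho_{1/2}|+2\phi(\rho_1).$$

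Define the *cost* of $x$ as $\kappa(x)=\mathbb E_P[v^2+\max_w|e_w|]$. By Lemma 3(a,b),

$$\mathbb E_x\kappa(x)\lesssim\gamma.\tag{5}$$

Note also that $|\mathbb E_Pv|=|\mathbb E_Pe_1|\le\kappa(x)$. A subscript $j$ will indicate that $x=x_j$.

**One block.** For a final state $s$ and a label in $\{\mathsf A,\mathsf B\}\cup U$, define

$$Q(s,\mathsf A)=\tfrac12P(s)\Big(1+\sum_{j\in U}(a_jv_j-\nu_j)(s)\Big),$$

$$Q(s,\mathsf B)=\tfrac12P(s)\Big(1+\sum_{j\in U}(b_jv_j-\nu_j)(s)\Big),$$

$$Q(s,j)=P(s)\,(\nu_j+e_{j,w_j})(s)\ \ge0 .$$

Summing over labels gives

$$P^{\rm lin}=P_R+\sum_{j\in U}(P_{R+j}-P_R),$$

which has total mass $1$.

Call $s$ *bad* if $\sum_{j\in U}\chi_j(s)>1/4$, and let $\beta=P(\text{bad})$. At all other states, $Q(s,\mathsf A)$ and $Q(s,\mathsf B)$ are at least $P(s)/4$. At every state, $|Q(s,\mathsf A)|+|Q(s,\mathsf B)|\le2JP(s)$.

Delete the labels $\mathsf A,\mathsf B$ at bad states. The remaining weights are nonnegative and have total mass at most $1+2J\beta$. Divide them by $1+4J\beta$, and give the missing mass to an outcome called *abort*. Denote the resulting probability distribution by $\widehat Q$. Its marginal $\widehat P$ on states and abort satisfies

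$$\|\widehat P-P^{\rm lin}\|_1\lesssim J\beta.\tag{6}$$

**The process.** Let $\theta=\eta^{1/3}\le1$. Each index has an account, initially $0$.

> **Algorithm 2: One round of the simulation**
>
> 1. Add $\kappa_j$ to the account of every $j\in U$.
> 2. If some of these accounts exceed $\theta$, reveal those indices and end the round without advancing the stream.
> 3. Otherwise draw from $\widehat Q$, record the outcome, and move to the next block with the drawn state. On label $j$, reveal $j$. On abort, reveal all indices and stop.

The process ends after block $B$, so it has at most $B+J\le2B$ rounds. Let $\Pi$ be its transcript, and write $\mathbf x=(x_1,\dots,x_J)$.

Given $\mathbf x$, the probability of each transcript is a function of $a$ times a function of $b$. Indeed, $P$, $\beta$, the bad states and the costs are determined by $\mathbf x$ and the earlier transcript. A label $\mathsf A$ contributes a function of $a$, and a label $\mathsf B$ contributes a function of $b$. A label $j$ or an abort contributes a function of values that are then revealed. Consequently,

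$$a\text{ and }b\text{ are conditionally independent given }Z=(\mathbf x,\Pi,|a|,|b|).\tag{7}$$

### B.2 Proof of Theorem 2

We need two more lemmas. Fix $(\mathbf x,a,b)$ and a set $I\subseteq[J]$ with $|I|\le2$. Let $\mathbb P$ be the law of the simulation. Let $\mathbb P^I$ be its law when the indices in $I$ are deleted and all numerical parameters are unchanged. The law $\mathbb P^I$ does not depend on $(x_j,a_j,b_j)_{j\in I}$. Call a sequence of completed rounds *$I$-alive* if it contains no abort and reveals no member of $I$.

**Lemma 4.** *(i) Every prefix-free family $\mathcal F$ of $I$-alive histories satisfies*

$$\sum_{\pi\in\mathcal F}\mathbb P(\pi)^2/\mathbb P^I(\pi)\le e^{18\theta}.$$

*(ii) Suppose each round that begins with $I\subseteq U$ incurs a nonnegative charge, determined by $(\mathbf x,a,b)$ and the earlier history. Suppose that, for every fixed history of $\mathbb P^I$, the average of this charge over $(x_j)_{j\in I}$ is at most $\zeta$. Then the probability, over $\mathbf x$ and the simulation, that the total charge exceeds $y$ is $O(\sqrt{B\zeta/y})$.*

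**Lemma 5.** *Consider two sequential processes with a common finite horizon. Let $h_i$ be the value of $\mathsf H^2$ between their next-step laws at the current history. If $\sum_ih_i\le\zeta$ with probability at least $1-\delta$ under the first process, then the processes are within $\delta+2\sqrt\zeta$ in total variation.*

**Step 1: the simulation is accurate.** In a given round, let $V_j=R\cup\{i\in U:i<j\}$. For $l<j$ in $U$, put

$$\Delta_{lj}=P_{V_l+l+j}-P_{V_l+l}-P_{V_l+j}+P_{V_l}.$$

Telescoping twice gives $P_{[J]}-P^{\rm lin}=\sum_{l<j}\Delta_{lj}$. Define the charges

$$\xi_j=\Psi(P_{V_j+j}-P_{V_j}\mid P_{V_j}),\qquad\xi_{lj}=\Psi(\Delta_{lj}\mid P_{V_l})+\mathbb E_P[\chi_l^2\chi_j^2].$$

By Lemma 3(a,c,d), they satisfy the hypothesis of Lemma 4(ii) with $\zeta\lesssim\gamma$ and $\zeta\lesssim\gamma^{5/4}$, respectively.

At a bad state, $\sum_{l\ne j}\chi_l\chi_j\ge\frac14(\frac14-\frac1{50})$. Cauchy–Schwarz therefore gives $\beta\lesssim J^2\sum_{l<j}\xi_{lj}$. The triangle inequality for $\mathsf H$ gives $\mathsf H^2(P_{V_l},P_{[J]})\le2J\sum_j\xi_j$. Using (6), (1), and then (2) with $\lambda=J^{10}$, we obtain

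$$\mathsf H^2(\widehat P,P_{[J]})\lesssim J\beta+J^2\sum_{l<j}\Psi(\Delta_{lj}\mid P_{[J]})\lesssim J^{12}\sum_{l<j}\xi_{lj}+J^{-5}\sum_j\xi_j.\tag{8}$$

Apply Lemma 4(ii), (4) and a union bound. Except with probability $O(J^{-1/2})$, every $\xi_j$ totals at most $J^3$ over all rounds, and every $\xi_{lj}$ totals at most $J^5\gamma^{1/4}$. In that case, the sum of (8) over all rounds is

$$O(J^{19}\gamma^{1/4}+J^{-1})=O(J^{-1}).$$

Now define a second process, which draws the state in line 3 of Algorithm 2 from $P_{[J]}$. It draws the label from the conditional law of $\widehat Q$ given that state, or uses $\mathsf A$ if this law is undefined. Its states are those of the real machine, and it never aborts. The one-step value of $\mathsf H^2$ between the two processes is the left side of (8).

By Lemma 5, the processes are within $O(J^{-1/2})$ in total variation, on average over $(\mathbf x,a,b)$. In particular, the simulation aborts with probability $O(J^{-1/2})$.

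**Step 2: the transcript carries little information.** Fix $j$. In a round with a draw, label $j$ has probability at most $2\kappa_j$. The costs of these rounds sum to at most $\theta$, so label $j$ occurs with probability at most $2\theta$. By (5) and Lemma 4(ii), the account of $j$ exceeds $\theta$ with probability $O(\sqrt{\eta/\theta})$.

Let $\delta_j$ be the probability, given $(\mathbf x,a,b)$, that the complete transcript is not $\{j\}$-alive. We have shown that $\mathbb E\delta_j\lesssim\eta^{1/3}+J^{-1/2}$. Let $\mathbb P'$ be the restriction of $\mathbb P$ to complete $\{j\}$-alive transcripts. By Cauchy–Schwarz and Lemma 4(i),

$$\|\mathbb P'-\mathbb P^{\{j\}}\|_1^2\le\sum_\pi\frac{(\mathbb P'(\pi)-\mathbb P^{\{j\}}(\pi))^2}{\mathbb P^{\{j\}}(\pi)}\le e^{18\theta}-1+2\delta_j .$$

Hence $\mathbb E\|\mathbb P-\mathbb P^{\{j\}}\|_1\lesssim\iota:=\eta^{1/6}+J^{-1/4}$. Since $\mathbb P^{\{j\}}$ does not depend on $a_j$, flipping $a_j$ changes the law of $\Pi$ by $O(\iota)$ on average.

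The information that an observation carries about a uniform bit is at most the total variation distance between its two conditional laws. The bits are independent, so

$$I(a;Z)\le2\ln(J+1)+\sum_jI(a_j;\Pi\mid\mathbf x,a_{-j},b)\lesssim\iota J .$$

The same bound holds for $I(b;Z)$.

**Step 3: conclusion.** Evaluate $f$ on the final simulated state, with $f=0$ on abort. By (7) and Lemma 2, $|\mathbb E[fS]|\lesssim\sqrt{\iota J}$ in the simulation. Since $\mathbb ES^2=J$, Step 1 and Cauchy–Schwarz show that passing to the original machine changes this expectation by $O(J^{-1/4}\sqrt J)$. ∎

### B.3 Proofs of Theorems 3 and 4

Set $J=\lfloor c\epsilon^{-2}\rfloor$ for a small constant $c=c(\alpha)\le1$, and let $q=(k^{1-\alpha}/J)^{1/\alpha}$. By decreasing $\epsilon_0$, we may assume that $J$ is larger than any given constant. In both proofs we will check that

$$k\ge J^{2\alpha+1},\qquad nq\ge J^{84},\qquad n\le k^3.\tag{9}$$

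The first condition gives $kq\ge J^2$ and $J^2q\le1$. It also makes the $x_j$ distinct with probability at least $0.99$. We use the identity

$$\sum_jw_j^\alpha=2^{-\alpha}(|a|+|b|)+\frac{1-2^{1-\alpha}}4\big(S+2|a|+2|b|-J\big).\tag{10}$$

Suppose that, for all $a,b$ and distinct $x_j$, the final state together with $|a|,|b|$ gives an estimate $\widehat S$ within $\sqrt J/20$ of $S$ with probability at least $0.65$. Take $f=\operatorname{sign}\widehat S$, averaged over any randomness in the output. On those inputs,

$$\mathbb E[fS\mid\mathbf x,a,b]\ge0.3|S|-0.065\sqrt J .$$

Khintchine's inequality gives $\mathbb E|S|\ge\sqrt{J/2}$, so $\mathbb E[fS]\ge0.1\sqrt J$. Theorem 2 then forces $\eta\gtrsim1$, that is,

$$(m+\log k)\log k\gtrsim\frac1{nq^2}\asymp\frac{k^{2-2/\alpha}}{n\,\epsilon^{4/\alpha}} .$$

It remains to check (9) and to construct $\widehat S$.

**Proof of Theorem 3.** We may assume $m_\star\ge1$, since otherwise there is nothing to prove. Together with $n\ge k^{1-1/\alpha}\epsilon^{-A}$, this gives $k\ge\epsilon^{-(A-2)}\ge J^{2\alpha+1}$ and $n\le k^3$. Also $nq\ge J^{A/2-1}\ge J^{84}$. So (9) holds.

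For distinct $x_j$, definition (3) gives

$$q^{-\alpha}F_\alpha(p_{[J]})=J+\sum_jw_j^\alpha+O\Big(J^2q+\frac{J^2}k+\frac J{kq}\Big)=J+\sum_jw_j^\alpha+O(1).$$

By (10), an $\epsilon$-estimator determines $S$ within $O(\epsilon J+1)\le\sqrt J/20$ with probability at least $2/3$. ∎

**Proof of Theorem 4.** Take $n=k$. Since $k\ge J^{85\alpha}$, condition (9) holds. Given its frequencies, an i.i.d. stream is in uniformly random order, so the machine succeeds on it with probability at least $2/3$.

Fix distinct $x_j$, and let $b_k=\mathbb E\,\mathrm{Bin}(k,1/k)^\alpha=O(1)$. Each symbol that is not a needle has $\mathbb EN_x^\alpha=b_k+O(Jq)$. The sum over these symbols has variance $O(k)$, because multinomial counts are negatively associated. Each needle satisfies

$$\mathbb E|N_{x_j}^\alpha-(kqw_j)^\alpha|\lesssim(kq)^{\alpha-1/2}.$$

Using $(kq)^\alpha=k/J$, we obtain

$$\mathbb E\Big|\frac Jk\sum_xN_x^\alpha-Jb_k-\sum_jw_j^\alpha\Big|\lesssim J^2q+\frac{J^2}k+\frac J{\sqrt k}+\frac J{\sqrt{kq}}=O(1).$$

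By Markov's inequality and (10), the output determines $S$ within $O(\epsilon J+1)\le\sqrt J/20$ with probability at least $0.65$. ∎

### B.4 Proofs of Lemmas

#### B.4.1 Proof of Lemma 2

Let $\sigma=2a-\mathbf1$ and $\tau=2b-\mathbf1$. Let $\Sigma$ and $\Sigma'$ be their covariance matrices given $Z$. Conditional independence implies $\mathrm{Var}(S\mid Z)\ge\operatorname{tr}(\Sigma\Sigma')$.

Apply Gram–Schmidt to the centered coordinates of $\sigma$ in increasing order, and to those of $\tau$ in decreasing order. This gives $\Sigma=LL^\top$ and $\Sigma'=KK^\top$, with $L$ lower triangular and $K$ upper triangular. Moreover,

$$1\ge L_{jj}^2\ge\mathbb E[\mathrm{Var}(\sigma_j\mid\sigma_{<j},Z)\mid Z],$$

and likewise for $K_{jj}^2$ with $\tau_j$ and $\tau_{>j}$. Since $K^\top L$ is a product of lower triangular matrices,

$$\operatorname{tr}(\Sigma\Sigma')=\|K^\top L\|_F^2\ge\sum_jK_{jj}^2L_{jj}^2\ge\sum_j(K_{jj}^2+L_{jj}^2-1).$$

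By Pinsker's inequality and the chain rule,

$$\sum_j\mathbb E(1-L_{jj}^2)\le\sum_j\mathbb E\big(\mathbb E[\sigma_j\mid\sigma_{<j},Z]\big)^2\le2I(a;Z).$$

The same holds for $K$ and $b$. Thus $\mathbb E\,\mathrm{Var}(S\mid Z)\ge J-2I(a;Z)-2I(b;Z)$. The lemma follows from $\mathbb ES^2=J$. ∎

#### B.4.2 Proof of Lemma 3

We may assume $\gamma\le1$, since all four quantities are bounded by constants.

**Isolating the occurrences.** Independently mark each position with type $X$ with probability $q_1$, with type $Y$ with probability $q_2$, or leave it unmarked. Let $r$ be the number of marks. Then $\mathbb E\,C^r=O(1)$ for every constant $C$.

Starting from $[T]$, halve every interval that contains two marks of the same type. Call the resulting intervals *windows*. The *pattern* records the windows and which types occur in each. A pattern occurs exactly when each of its windows contains the prescribed numbers of marks. Hence, given the pattern, marks are placed independently across windows, at uniformly random distinct positions within each.

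Put $\gamma_W=\min(1,\mu/|W|)$. Let $\Gamma_X$ and $\Gamma_Y$ be the maxima of $\gamma_W$ over windows containing the respective type, with value $0$ if there are none. Let $\Gamma=\max(\Gamma_X,\Gamma_Y)$ and $\Gamma'=\min(\Gamma_X,\Gamma_Y)$. We claim that, for every constant $C$,

$$\mathbb E[C^r\,\Gamma]\lesssim\gamma,\qquad\mathbb E\big[C^r\,\Gamma\sqrt{\Gamma'}\big]\lesssim\gamma^{3/2}.\tag{11}$$

Let $d_1\le d_2$ be the two smallest distances among pairs of marks, with value $T$ if undefined. The parent interval of a window contains two marks, so $\Gamma\le2\mu/d_1$.

We also have $\Gamma'\le2\mu/d_2$. Otherwise, an $X$-mark and a $Y$-mark both lie in windows whose parents are shorter than $d_2$. At most one pair of marks has distance below $d_2$. So both parents contain exactly this pair, and its two marks have the same type. This is a contradiction.

Given $r$, label the marks in random order. For two distinct pairs, the first has an endpoint outside the second. Conditional on the other endpoints, it is uniform over at least $T-3$ positions. The distances $d,d'$ of the two pairs therefore satisfy

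$$\mathbb E\,d^{-1}\lesssim T^{-1}\ln T,\qquad \mathbb E[d^{-1}d'^{-1/2}]\lesssim T^{-3/2}\ln T.$$

Summing over the at most $r^4$ choices of pairs, and including the default value $T$, proves (11).

**One window.** Let $K_W$ be the transition kernel across $W$ on uniform inputs. Let $K_W^x$ be the kernel when a random position is set to $x$. Let $K_W^{xy}$ be the kernel when two distinct random positions are set to $x$ and $y$. As functions of the entry and exit states, define

$$u_W(x)=\frac{K_W^x}{K_W}-1,\qquad h_W(x,y)=\frac{K_W^{xy}}{K_W}-1-u_W(x)-u_W(y).$$

For every entry state and exit state, we claim

$$\mathbb E_x\phi(u_W)\lesssim\gamma_W,\qquad\mathbb E_x|u_W|\lesssim\sqrt{\gamma_W},\qquad\mathbb E_{x,y}\phi(h_W)\lesssim\gamma_W^{3/2}.\tag{12}$$

Condition the uniform inputs on the exit state. Their joint density is then at most $e^\mu$. The function $1+u_W$ is the density of a randomly chosen coordinate, and $K_W^{xy}/K_W$ is the density of a randomly chosen ordered pair. All quantities in (12) are therefore $O(1)$, and we may assume $d:=|W|>\mu$.

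By superadditivity and convexity of relative entropy, $\mathbb E_x[(1+u_W)\ln(1+u_W)]\le\mu/d$. The first bound in (12) follows from $(1+u)\ln(1+u)-u\ge\phi(u)/2$. The second follows from Pinsker's inequality.

For the third, we use the following inequality of Arcones and Giné (1993, Proposition 2.3). Let $z_1,\dots,z_d$ be i.i.d. Let $g$ be symmetric with mean zero in each argument, $|g|\le4$ and $\mathbb Eg^2\le\sigma^2$. Then, for absolute constants $c,C>0$,

$$\Pr\Big(\Big|\frac1d\sum_{i\ne j}g(z_i,z_j)\Big|\ge t\Big)\le C\exp\big(-c\min\{t/\sigma,\ t^{2/3}d^{1/3}\}\big).$$

Put $\Phi=\mathbb E_{x,y}\phi(h_W)$. Let $g$ be the orthogonal projection of $h_W/(1+|h_W|)$ onto the functions with mean zero in each argument. Then $g$ is symmetric, $|g|\le4$ and $\mathbb Eg^2\le\Phi$. Moreover,

$$\Phi=\mathbb E_{x,y}[h_Wg]=\mathbb E_{x,y}[g\,K_W^{xy}/K_W].$$

The right side is the conditional mean of $g$ at a random pair of coordinates. Multiplying the tail bound by $e^\mu$, capping it at $1$ and integrating gives $\Phi\lesssim\gamma_W\sqrt\Phi+\gamma_W^{3/2}$. This proves (12).

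We need one further bound. We have $h_WK_W=(K_W^{xy}-K_W^x)-(K_W^y-K_W)$. Fix $x$ and its position, and apply the Pinsker bound to the other $d-1$ coordinates. For every $x$ and every entry state, this gives

$$\mathbb E_y\|h_WK_W\|_1\lesssim\sqrt{\gamma_W}.\tag{13}$$

**Products of windows.** Fix the pattern. Expectations now refer to $x$, $y$ and the states at window boundaries *under uniform inputs*. These states are independent of $x$ and $y$.

Call $u_W(x)$, $u_W(y)$ or $h_W(x,y)$ a *factor* if $W$ contains the corresponding marks. A *monomial* is a nonempty product $G=g_1g_2\cdots$ of factors from distinct windows, listed in time order. There are at most $4^r$ monomials. Given $x$, $y$ and all earlier states, each factor has expected absolute value at most $4$.

Let $\mathcal E$ be the event that some factor of $G$ exceeds $1$ in absolute value. Split according to the first such factor and integrate out the later ones. By (12),

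$$\mathbb E[|G|;\mathcal E]\le4^r\sum_i2\,\mathbb E\phi(g_i)\lesssim C^r\Gamma .$$

Outside $\mathcal E$, we have $\phi(G)\le\phi(g_1)$. If there are at least two factors, we also have $|G|\le\phi(g_1)+\phi(g_2)$ outside $\mathcal E$. Hence

$$\mathbb E\phi(G)\lesssim C^r\Gamma,\qquad\text{and}\qquad\mathbb E|G|\lesssim C^r\Gamma\ \text{ if }G\text{ has at least two factors}.\tag{14}$$

If $G$ involves only $x$, then $\Gamma$ can be replaced by $\Gamma_X$.

**Parts (a)–(c).** When the $X$-marks are set to $x$, the boundary states have density $\Lambda_x=\prod_W(1+u_W(x))$, with the product over windows containing an $X$-mark. The ratio $P_x(s)/P_0(s)$ is the mean of $\Lambda_x$ over the pattern and the boundary states, given the final state $s$. For $P_{x/2}$, each $u_W$ is halved.

The difference $\Lambda_x-1$ is a sum of monomials. So Jensen's inequality, (1), (14) and (11) give (a). In the second difference of (b), all monomials with one factor cancel, and the second bound in (14) gives (b).

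For (c), use $\Lambda_x\ge1-\sum_Wu_W(x)^-$ and $(u_W^-)^2\le2\phi(u_W)$. Since (12) holds for all boundary states, it still holds after conditioning on $s$. The quantity in (c) is thus $O(\mathbb E[r^2\Gamma])=O(\gamma)$.

**Part (d).** The density corresponding to $P_{xy}-P_x-P_y+P_0$ is the sum of the monomials that involve both $x$ and $y$. Write such a monomial as $G=DG'$ with $D=D_0g$, where $g$ is the first factor at which both letters have appeared. By symmetry, assume that $D_0$ is empty or involves only $x$. There are two cases.

- If $g=u_W(y)$, then $D_0$ is nonempty. By (14), $\mathbb E\phi(D_0)\lesssim C^r\Gamma_X$. Integrating out all but its first factor gives $\mathbb E|D_0|\lesssim C^r\sqrt{\Gamma_X}$. Apply the last inequality of (1), and average over $y$ first using (12).
- If $g=h_W(x,y)$, then $\phi(D)\le\phi(h_W)+2\phi(D_0)|h_W|\,\mathbb I(|D_0|>1)$. Apply (12), (13) and (14), noting that $\gamma_W\le\Gamma'$.

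In both cases, $\mathbb E\phi(D)\lesssim C^r\Gamma\sqrt{\Gamma'}$. Next, by (1),

$$\phi(DG')\le\phi(D)+\Big(2\lambda\phi(D)+\frac1\lambda\Big)|G'|\,\mathbb I(|G'|>1).$$

Integrating out the later windows gives $\mathbb E[\phi(D)|G'|]\le4^r\mathbb E\phi(D)$. By (14), $\mathbb E[|G'|;|G'|>1]\lesssim C^r\Gamma$. Therefore

$$\mathbb E\phi(G)\lesssim C^r\big(\lambda\Gamma\sqrt{\Gamma'}+\Gamma/\lambda\big).$$

Sum over monomials using (1), and apply Jensen's inequality and (11). The quantity in (d) is $O(\lambda\gamma^{3/2}+\gamma/\lambda)$. Taking $\lambda=\gamma^{-1/4}$ completes the proof. ∎

#### B.4.3 Proof of Lemma 4

Consider a round following an $I$-alive history. If an account in $I$ exceeds $\theta$, there is no $I$-alive continuation. If only other accounts exceed $\theta$, both processes make the same deterministic move. Otherwise both processes draw.

In the last case, let $Q^\circ$ and $\beta^\circ$ be the quantities for $U\setminus I$. A state that is not bad for $U$ is not bad for $U\setminus I$, so $\beta^\circ\le\beta$. Put $E=Q-Q^\circ$. It vanishes on labels in $U\setminus I$. On label $\mathsf A$ it equals $\frac12P\sum_{j\in I}(a_jv_j-\nu_j)$, and similarly on label $\mathsf B$. Summing over the retained outcomes that keep the history $I$-alive, we have

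$$\sum Q\le1+2J\beta,\qquad\sum E\le\sum_{j\in I}\kappa_j+2\beta,\qquad\sum\frac{E^2}{Q^\circ}\le8\sum_{j\in I}\kappa_j .$$

The second bound uses $|\mathbb E_Pv_j|\le\kappa_j$ and $|a_jv_j-\nu_j|\le1$. The third uses $Q^\circ\ge P/4$ on labels $\mathsf A,\mathsf B$, and $\mathbb E_P(v_j^2+\nu_j^2)\le\kappa_j$. Since $Q^2/Q^\circ=Q+E+E^2/Q^\circ$,

$$\sum\frac{\widehat Q^{\,2}}{\widehat Q^\circ}\le\frac1{1+4J\beta}\sum\frac{Q^2}{Q^\circ}\le1+9\sum_{j\in I}\kappa_j .$$

Consider the process that equals

$$\big(\mathbb P(\pi)/\mathbb P^I(\pi)\big)^2\exp\Big(-9\sum_{j\in I}\text{account}_j\Big)$$

on $I$-alive histories $\pi$, and $0$ on all others. By the last inequality, it is a supermartingale under $\mathbb P^I$ that starts at $1$. On $I$-alive histories, each account in $I$ is at most $\theta$. Optional stopping gives (i).

For (ii), let $\mathcal F$ consist of the minimal $I$-alive histories at which the total charge, including that of the coming round, exceeds $y$. By (i) and Cauchy–Schwarz, $\mathbb P(\mathcal F)\le e^{9\theta}\sqrt{\mathbb P^I(\mathcal F)}$. The law $\mathbb P^I$ does not depend on $(x_j)_{j\in I}$ and has at most $2B$ rounds. So Markov's inequality gives $\mathbb E_{\mathbf x}\mathbb P^I(\mathcal F)\le2B\zeta/y$, and Jensen's inequality proves (ii). ∎

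#### B.4.4 Proof of Lemma 5

We may assume $\zeta\le1$. Define an intermediate process that follows the second process as long as the running sum of the $h_i$, including the current step, is at most $\zeta$. After that it switches to the first process.

A step with value $h_i$ has Hellinger affinity $1-h_i/2$. By backward induction, the affinity between the intermediate process and the first process is at least $1-\zeta/2$. Their total variation distance is thus at most $\sqrt\zeta$.

It follows that the intermediate process switches with probability at most $\delta+\sqrt\zeta$. It can be coupled to agree with the second process unless it switches. The triangle inequality completes the proof. ∎
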